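# Separating Deterministic from Randomized Algorithms for Submodular Allocation and Symmetric Submodular Maximization under Parity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that deterministic algorithms cannot always match the approximation factors of randomized ones in submodular maximization. We prove this in the value oracle model for two problems whose feasible solutions are given by a known linear code.

The first problem asks for $k$ disjoint sets maximizing $\sum_i f(X_i)$, where $f$ is one monotone submodular function on $n$ elements. Factor $k$ is trivial, and a random codeword gives expected factor $2\sqrt k$ without any query. For every fixed $\epsilon\in(0,1)$ there are codes with $k=n^{\Omega_\epsilon(1)}$ on which a deterministic algorithm needs $2^{\Omega_\epsilon(k)}$ queries to reach factor $k^{1-\epsilon}$.

The second problem is to maximize a non-negative symmetric submodular function over a binary code $\mathcal C$. A random codeword gives expected factor $2$. For sufficiently balanced codes, which can have size $2^{\Omega(n)}$, the deterministic query complexity of factor $2+\epsilon_0$ is $\Theta(\sqrt{|\mathcal C|})$, where $\epsilon_0>0$ is an absolute constant.

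## 1 Introduction

Many algorithms for submodular maximization were first randomized and later made deterministic. The knapsack constraint is a typical case. Pham [1] used two disjoint candidate sets to obtain a deterministic factor of $5+\epsilon$ with linear query complexity, against the randomized factor $4+\epsilon$ of [2]. Liu and Zhang [3] closed that gap. With polynomially many queries, the deterministic and randomized thresholds for knapsack are now known to coincide [4].

Behind this line of work lies a question raised by Buchbinder and Feldman [5]: *is randomization ever necessary to obtain a good approximation factor with polynomially many value queries?*

**Our contributions.** We show that it is, for two problems under parity constraints.

- **Allocation with identical valuations.** Here $k$ disjoint sets are evaluated by the same monotone submodular function. On suitable codes, deterministic algorithms with polynomially many queries cannot improve the trivial factor $k$ to $k^{1-\epsilon}$ (Theorem 2). A random feasible solution achieves $2\sqrt k$ (Theorem 1). The gap is polynomial in $n$.
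- **Symmetric objectives.** Here a single set is evaluated by a symmetric submodular function. On balanced codes the gap is at least a constant, and we determine how many queries a deterministic algorithm needs to close it (Theorem 3).

Both lower bounds allow adaptive queries to arbitrary sets, full knowledge of the constraint, and unlimited computation.

| Problem | Randomized, no queries | Deterministic, on suitable codes |
|---|---|---|
| Allocation into $k$ sets | factor $2\sqrt k$ | factor $k^{1-\epsilon}$ needs $2^{n^{\Omega_\epsilon(1)}}$ queries |
| Symmetric objective | factor $2$ | factor $2+\epsilon_0$ needs $2^{\Omega(n)}$ queries |

*Table 1. The two separations.*

These results do not concern the knapsack constraint itself, for which [4] rules out such a gap. The randomized guarantees also rely on the stated form of the objectives.

**Paper Organization.** Section 2 reviews earlier work and Section 3 defines the problems. Section 4 analyzes the randomized algorithm. Sections 5 and 6 prove the lower bounds, and Section 7 lists open questions.

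## 2 Related Works

**Derandomization.** Deterministic algorithms match the optimal randomized factor for unconstrained maximization [5]. Up to $\epsilon$, they also match it for monotone maximization over a matroid [6] and for non-monotone maximization over a matroid or a fixed number of knapsacks [4]. Following a question studied by Chekuri, Ueltzen and Vondrák [7], Adamczyk, Ueltzen and Vondrák [8] nearly matched the guarantee of a uniformly random set with a fixed family of polynomial size. Our results show that a random *codeword* has no such substitute, even an adaptive one. We know of no earlier constant or larger gap between the best deterministic and randomized factors for offline submodular set maximization with polynomially many queries.

**Techniques.** The randomized analysis uses the self-correction idea of Blum, Luby and Rubinfeld [9]: a fixed codeword is a sum of two uniformly distributed ones.

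Section 5 builds on Balcan and Harvey [10], who lower the rank of many nearly disjoint sets. Their construction also fools randomized algorithms. We lower the values of the intersections too, through many levels. The amount depends on how easily a codeword is generated from those that the algorithm has touched.

Section 6 starts from the hidden bipartite cut of Feige, Mirrokni and Vondrák [11] and uses Vondrák's smoothing [12]. Its new part is a perturbation that lowers every queried codeword.

## 3 Preliminaries

Let $V$ be a ground set of size $n$. A function $f:2^V\to\mathbb R_+$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It is *symmetric* if $f(S)=f(V\setminus S)$ for all $S$. We assume $f(\emptyset)=0$ and write $f(A\mid B)=f(A\cup B)-f(B)$. An algorithm has factor $\alpha$ if its value, or expected value when it is randomized, is at least $\mathsf{opt}/\alpha$ on every instance.

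Let $k$ be a power of two and $\Sigma=\mathbb F_2^{\log_2k}$. A *code* is an $\mathbb F_2$-linear subspace $\mathcal C\subseteq\Sigma^V$. Its dimension is denoted by $d$.

**Definition 1 (Allocation problem).** Given a code $\mathcal C$ and an oracle for a monotone submodular $f$, choose $c\in\mathcal C$ and sets $X_i\subseteq c^{-1}(i)$, $i\in\Sigma$, to maximize $\sum_if(X_i)$.

This is the maximization of a monotone submodular function on $V\times\Sigma$ under a down-closed constraint. Put $W(c)=\sum_if(c^{-1}(i))$. Since $W(0)=f(V)\ge\mathsf{opt}/k$, factor $k$ is trivial.

**Definition 2 (Symmetric problem).** Given a family $\mathcal C\subseteq2^V$ that contains $V$ and is closed under symmetric difference, and an oracle for a symmetric submodular $f$, maximize $f(S)$ over $S\in\mathcal C$.

A code is *$m$-uniform* if any $j\le m$ linearly independent codewords take any $j$ prescribed values on between $n/(2k^j)$ and $2n/k^j$ elements. For $d$ random generators, each of these at most $m(2^dk)^m$ conditions fails with probability at most $2\exp(-n/(8k^m))$. Hence $m$-uniform codes exist with
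$$n=O\big(mk^m(d+\log k)\big).\tag{1}$$

A family as in Definition 2 is *$\delta$-balanced* if $\big|2|S|-n\big|\le\delta n$ for all members other than $\emptyset$ and $V$. Random generators and Hoeffding's inequality give such families of size $2^{\Omega(\delta^2n)}$.

## 4 The Randomized Algorithm

For both problems, the algorithm returns a uniformly random member of $\mathcal C$.

**Lemma 1.** *In the allocation problem, $W(a+b)\le\sqrt k\,(W(a)+W(b))$ for all $a,b\in\mathcal C$.*

*Proof.* Let $A_j$, $B_l$ and $Z_i$ be the classes of $a$, $b$ and $a+b$. Let $J\subseteq\Sigma$ contain each symbol independently with probability $p=1/\sqrt k$, and put $A_J=\bigcup_{j\in J}A_j$. Since $Z_i=\bigcup_j(B_{i+j}\cap A_j)$, monotonicity and submodularity give
$$W(a+b)\le kf(A_J)+\sum_l\sum_jf(B_l\cap A_j\mid B_l\cap A_J).$$
The first term has expectation at most $kp\,W(a)$. For fixed $l$, the function $h(J)=f(B_l\cap A_J)$ is monotone and submodular. Therefore
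$$f(B_l)\ge\mathbb E\,h(J)\ge\mathbb E\sum_{j\in J}h(j\mid J\setminus\{j\})\ge p\sum_j\mathbb E\,h(j\mid J).$$
So the double sum has expectation at most $W(b)/p$. ∎

**Theorem 1.** *For every $\mathcal C$, a uniformly random member has factor $2\sqrt k$ for the allocation problem and factor $2$ for the symmetric problem.*

*Proof.* If $z$ is optimal and $a$ is uniform, then $a+z$ is uniform too. Lemma 1 applied to $a$ and $a+z$ proves the first claim. The second follows in the same way from
$$f(A\triangle B)\le f(A\setminus B)+f(B\setminus A)\le f(A)+f(B).$$
The last inequality is submodularity for $A$ and $V\setminus B$, combined with symmetry. ∎

## 5 Lower Bound for the Allocation Problem

Fix $\epsilon\in(0,1)$ and put
$$t=\lceil2/\epsilon\rceil,\qquad M=32t^4,\qquad L=(2t)^M,\qquad\eta=1/(2t^2).$$
Throughout, $\mathcal C$ is $2t$-uniform and $k$ is sufficiently large in terms of $t$.

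### 5.1 Description of the instances

We build a function $g_Q$ for every $Q\subseteq\mathcal C$. It will be small on the classes of codewords in $Q$. It will be large on the classes of codewords that are not short sums of members of $Q$.

**Exponents.** The *length* of a codeword is the least number of members of $Q$ that sum to it, or $\infty$ if there is no such sum. For a subspace $U\subseteq\mathcal C$, let $Y_i(U)$ be the span of its words of length at most $(2t)^i$. Define
$$p(U)=\dim U+\frac tM\sum_{i=1}^M\big(\dim U-\dim Y_i(U)\big),\qquad\varphi(U)=\Big(1-\frac{p(U)}t\Big)_+^2.$$
Call $U$ *cheap* if $\varphi(U)>0$. Cheap subspaces have dimension less than $t$.

**Cells.** A *cell* $\alpha$ consists of a subspace $U_\alpha\subseteq\mathcal C$ and a linear map $\lambda_\alpha:U_\alpha\to\Sigma$. Its set of elements is
$$V(\alpha)=\{e\in V:c(e)=\lambda_\alpha(c)\text{ for all }c\in U_\alpha\}.$$
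A cell inherits dimension and cheapness from its subspace. The *root* is the cell of dimension $0$.

Write $\beta\le\alpha$ if $\lambda_\beta$ extends $\lambda_\alpha$, and $e\le\alpha$ if $e\in V(\alpha)$. This orders the set of all cells and elements. We write $\downarrow\!\alpha$ and $\downarrow\!\mathcal A$ for the down-sets generated by a cell and by a family of cells.

Two cells are *compatible* if their maps agree on $U_\alpha\cap U_\beta$. They then have a common extension $\alpha\wedge\beta$ on $U_\alpha+U_\beta$ and a common restriction $\alpha\vee\beta$ on $U_\alpha\cap U_\beta$. The set $\downarrow\!\alpha\,\cap\downarrow\!\beta$ equals $\downarrow\!(\alpha\wedge\beta)$ for compatible cells and is empty otherwise.

**Weights.** Every element has weight $1$, and
$$w(\alpha)=\begin{cases}n\,k^{-\dim U_\alpha-\varphi(U_\alpha)}&\text{if $\alpha$ is cheap,}\\|V(\alpha)|&\text{otherwise.}\end{cases}$$
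The root is cheap and has weight $n/k$. Since $0\le\varphi\le1$, the weight is monotone on cheap cells.

Define $\mu$ on cells and elements by Möbius inversion, so that $\sum_{y\le x}\mu(y)=w(x)$, and extend it additively to sets. For a family $\mathcal A$ of cheap cells and $S\subseteq V$, put
$$v(\mathcal A)=\mu(\downarrow\!\mathcal A),\qquad v(\mathcal A,S)=\mu(\downarrow\!\mathcal A\cup S)=v(\mathcal A)+|S\setminus V(\mathcal A)|,$$
where $V(\mathcal A)=\bigcup_{\alpha\in\mathcal A}V(\alpha)$. Let $w(\mathcal A)$ be the total weight of $\mathcal A$. Call $\mathcal A$ *$C$-sparse* if
$$\sum_{\alpha\in\mathcal A,\ \alpha\le\sigma}w(\alpha)\le C\,w(\sigma)\quad\text{for every cheap cell }\sigma.$$
Finally, define
$$g_Q(S)=\min\{v(\mathcal A,S):\mathcal A\text{ is a 2-sparse family of cheap cells}\}.$$
Keeping only the maximal cells of $\mathcal A$ preserves $v$ and sparsity, so the minimum is attained by an antichain.

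### 5.2 Theoretical analysis

**Lemma 2.** *Every subspace of a cheap subspace is cheap. If $\alpha,\beta$ are compatible, incomparable cheap cells, then*
$$w(\alpha\wedge\beta)\,w(\alpha\vee\beta)\le2k^{-\eta}\,w(\alpha)\,w(\beta).\tag{2}$$

*Proof.* Let $X$ be a subspace of dimension at most $2t$. All but at most $2t$ indices $i\in\{1,\dots,M\}$ satisfy $Y_i(X)=Y_{i-1}(X)$. For such an index, every word of $Y_i(X)$ is a sum of at most $2t$ words of length at most $(2t)^{i-1}$. Hence $Y_i(U)=U\cap Y_i(X)$ for all $U\subseteq X$.

The $i$-th summand of $p(U)$ is then the dimension of the image of $U$ in $X/Y_i(X)$, which is monotone and submodular in $U$. The other indices cause an error of at most $(t/M)(2t)(2t)=1/(8t)$. Thus, for subspaces $U,U'$ of dimension less than $t$,
$$p(U')\ge p(U)+\tfrac78\quad\text{if }U\subsetneq U',$$
$$p(U+U')+p(U\cap U')\le p(U)+p(U')+\tfrac1{8t}.$$
The first inequality proves the first claim.

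Now let $U=U_\alpha$ and $U'=U_\beta$. These subspaces are incomparable. Write $p(U\cap U')=x$, $p(U)=x+a$ and $p(U')=x+b$. Then $a,b\ge7/8$ and $x+7/8<t$. For $h(y)=(1-y/t)_+^2$,
$$h(x)+h(x+a+b)-h(x+a)-h(x+b)=\int_0^a\!\!\int_0^bh''(x+r+s)\,ds\,dr\ge\frac{49}{64t^2},$$
because $h''=2/t^2$ on the triangle $r+s\le7/8$. Since $h$ is non-increasing and $(2/t)$-Lipschitz on $[0,\infty)$,
$$\varphi(U+U')+\varphi(U\cap U')-\varphi(U)-\varphi(U')\ge\frac{49}{64t^2}-\frac1{4t^2}\ge\eta.$$
Uniformity gives $w(\alpha\wedge\beta)\le2nk^{-\dim(U+U')-\varphi(U+U')}$, whether or not this cell is cheap. As dimension is modular, (2) follows. ∎

In particular, all cells below a non-cheap cell are non-cheap. By induction, $\mu$ vanishes on non-cheap cells.

For a cheap cell $\sigma$, let $\sigma\wedge\mathcal A$ be the set of *cheap* cells of the form $\sigma\wedge\beta$ with $\beta\in\mathcal A$.

**Lemma 3.** *Let $\mathcal A$ be $C$-sparse with $C\le18+2t$, and let $\sigma$ be cheap.*

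*(a) The sum of $w(\sigma\wedge\beta)$ over all $\beta\in\mathcal A$ that are compatible and incomparable with $\sigma$ is at most $w(\sigma)/2$.*

*(b) We have $w(\sigma\wedge\mathcal A)\le(C+2)w(\sigma)$, and $\sigma\wedge\mathcal A$ is $(C+2)$-sparse.*

*Proof.* (a) Group the cells $\beta$ by $\tau=\sigma\vee\beta$. There are at most $2^{t^2}$ groups, since $\tau$ is a restriction of $\sigma$. By (2), each group contributes at most
$$2k^{-\eta}w(\sigma)\sum_{\beta\in\mathcal A,\ \beta\le\tau}\frac{w(\beta)}{w(\tau)}\le2Ck^{-\eta}w(\sigma).$$
The claim follows for large $k$.

(b) Cells $\beta\le\sigma$ contribute at most $Cw(\sigma)$. Cells $\beta\ge\sigma$ contribute only the cell $\sigma$. The others are covered by (a). This proves the weight bound.

If a cheap cell $\sigma\wedge\beta$ lies below $\tau$, it equals $(\sigma\wedge\tau)\wedge\beta$, and $\sigma\wedge\tau$ is cheap. Such cells therefore have total weight at most $(C+2)w(\sigma\wedge\tau)\le(C+2)w(\tau)$. ∎

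**Lemma 4.** *If $\mathcal A$ is an $18$-sparse antichain and $\alpha\in\mathcal A$, then*
$$w(\alpha)/2\le v(\mathcal A)-v(\mathcal A\setminus\{\alpha\})\le w(\alpha).$$
*Consequently, $w(\mathcal A)/2\le v(\mathcal A)\le w(\mathcal A)$.*

*Proof.* We prove this for $(18+2j)$-sparse antichains whose cells have dimension at least $j$, by downward induction on $j$. For $j=t$ the family is empty.

Let $\mathcal A'=\mathcal A\setminus\{\alpha\}$. The increment equals $w(\alpha)-\mu(\downarrow\!\alpha\,\cap\downarrow\!\mathcal A')$. Let $\mathcal B$ consist of the maximal cells of $\alpha\wedge\mathcal A'$. Let $T$ be the set of elements of the non-cheap cells $\alpha\wedge\beta$ with $\beta\in\mathcal A'$. The subtracted term is $v(\mathcal B,T)$.

The cells of $\mathcal B$ have dimension at least $j+1$, so Lemma 3(b) lets us apply the induction hypothesis. With Lemma 3(a), we obtain
$$0\le v(\mathcal B,T)\le w(\mathcal B)+|T|\le w(\alpha)/2.$$
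This bounds the increment. Adding cells one at a time gives the bounds on $v(\mathcal A)$. ∎

**Lemma 5.** *The function $g_Q$ is non-negative, normalized, monotone and submodular.*

*Proof.* The first three properties follow from the definition and Lemma 4. For submodularity, we first show that
$$g_Q(S)\le v(\mathcal A,S)\quad\text{for every 16-sparse family }\mathcal A.\tag{3}$$

We may assume that $\mathcal A$ is an antichain. If it is not 2-sparse, some cheap $\sigma$ lies above members of $\mathcal A$ of total weight more than $2w(\sigma)$. These members are maximal in $\sigma\wedge\mathcal A$, which is 18-sparse. Lemma 4 gives $\mu(\downarrow\!\sigma\,\cap\downarrow\!\mathcal A)>w(\sigma)$.

Replace these members by $\sigma$. This lowers $v(\mathcal A)$ and does not shrink $V(\mathcal A)$. The new family is a 16-sparse antichain with fewer cells. Repeating the step proves (3).

Now let $\mathcal A$ and $\mathcal B$ attain $g_Q(S)$ and $g_Q(T)$. Put $F=\,\downarrow\!\mathcal A\cup S$ and $F'=\,\downarrow\!\mathcal B\cup T$. By additivity,
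$$g_Q(S)+g_Q(T)=\mu(F\cup F')+\mu(F\cap F').$$
The first term is $v(\mathcal A\cup\mathcal B,S\cup T)$, and $\mathcal A\cup\mathcal B$ is 4-sparse.

Let $\mathcal D$ be the set of cheap cells $\alpha\wedge\beta$ with $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. The sets $F\cap F'$ and $\downarrow\!\mathcal D$ contain the same cheap cells. So the second term is at least $v(\mathcal D,S\cap T)$.

A member of $\mathcal D$ below a cheap cell $\sigma$ belongs to $\alpha'\wedge\mathcal B$ for some $\alpha'\in\sigma\wedge\mathcal A$. Two applications of Lemma 3(b) show that $\mathcal D$ is 16-sparse. Applying (3) to both terms finishes the proof. ∎

The adversary will answer according to $g_{\mathcal C}$, for which $p(U)=\dim U$. From now on, subscripts indicate the choice of $Q$.

**Lemma 6.** *For any sets $S_1,\dots,S_r\subseteq V$ with $r\ge1$, there is $Q\subseteq\mathcal C$ with $|Q|+1<k^tr$ such that $g_Q(S_j)=g_{\mathcal C}(S_j)$ for all $j$.*

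*Proof.* Call a cell *clean* if its subspace is spanned by words of length at most $2t$ with respect to $Q$. Clean cells have the same weight under $Q$ and $\mathcal C$, and their meets are clean. By inclusion–exclusion, $v_Q=v_{\mathcal C}$ on families of clean cells.

A $Q$-cheap cell that is not clean has $p_Q\ge p_{\mathcal C}+t/M$, and hence $\varphi_{\mathcal C}-\varphi_Q\ge1/(tM)$. For large $k$ it satisfies $w_{\mathcal C}\le w_Q/2$.

*Step 1: $g_{\mathcal C}\le g_Q$ for every $Q$.* Let the antichain $\mathcal A$ attain $g_Q(S)$. Remove its non-clean cells, and let each cover itself. Then repeat the following while possible. If a $\mathcal C$-cheap cell $\sigma$ lies above remaining cells of total weight more than $2w_{\mathcal C}(\sigma)$, remove those cells and cover them by $\sigma$.

The remaining family $\mathcal A'$ is clean and 2-sparse for $w_{\mathcal C}$. The covering cells have total $w_{\mathcal C}$-weight at most $w_Q(\mathcal A\setminus\mathcal A')/2$. Each satisfies $g_{\mathcal C}(V(\sigma))\le w_{\mathcal C}(\sigma)$. Subadditivity of $g_{\mathcal C}$ and Lemma 4 now give
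$$g_{\mathcal C}(S)\le v_Q(\mathcal A')+\tfrac12w_Q(\mathcal A\setminus\mathcal A')+|S\setminus V(\mathcal A)|\le v_Q(\mathcal A,S)=g_Q(S).$$

*Step 2: the choice of $Q$.* For each $j$, take a family attaining $g_{\mathcal C}(S_j)$. Its total weight is at most $2n/k$ and each cell has weight at least $nk^{-t}$. So it has at most $2k^{t-1}$ cells.

Let $Q$ consist of a basis for the subspace of each of these cells. Then $|Q|+1<k^tr$. The chosen families are clean. They remain 2-sparse, because $w_Q\ge w_{\mathcal C}$ on $Q$-cheap cells. Thus $g_Q(S_j)\le g_{\mathcal C}(S_j)$. ∎

**Theorem 2.** *Fix $\epsilon\in(0,1)$, let $t$ and $L$ be as above, and let $k$ be a sufficiently large power of two. On every $2t$-uniform code of dimension $d$, a deterministic algorithm with factor $k^{1-\epsilon}$ for the allocation problem needs more than $2^{d/L}k^{-t}-k$ queries. In particular, there are codes with $n=O_\epsilon(k^{2t+1})$ on which it needs $2^{\Omega_\epsilon(k)}$ queries.*

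*Proof.* Suppose that an algorithm makes at most $2^{d/L}k^{-t}-k$ queries. Run it on $g_{\mathcal C}$, and apply Lemma 6 to its queries and its $k$ output sets. On the resulting function $g_Q$ it has the same run and obtains the same value.

Every class of a nonzero codeword is the element set of a one-dimensional cell. Its $g_{\mathcal C}$-value is therefore at most $(n/k)k^{-(1-1/t)^2}$. The zero codeword has total value at most $n/k$. So the algorithm obtains at most $nk^{-(1-1/t)^2}$.

At most $(|Q|+1)^L<2^d$ words have length at most $L$. Choose a codeword $z$ of greater length. Then $p_Q(\langle z\rangle)=t+1$, so by Lemma 2 no cheap subspace contains $z$.

Let $Z$ be a class of $z$. For every cheap cell $\alpha$ other than the root, uniformity gives
$$|Z\cap V(\alpha)|\le2nk^{-\dim U_\alpha-1}=2k^{\varphi_Q(U_\alpha)-1}w_Q(\alpha)\le w_Q(\alpha)/2,$$
since $\varphi_Q(U_\alpha)\le(1-1/t)^2$. By Lemma 4, every 2-sparse antichain without the root has $v_Q(\mathcal A,Z)\ge|Z|\ge n/(2k)$. The antichain consisting of the root has value $n/k$. Hence $W(z)\ge n/2$.

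The algorithm's factor is therefore at least $\frac12k^{(1-1/t)^2}>k^{1-\epsilon}$. For the last statement, use (1) with $m=2t$ and $d=k$. ∎

## 6 Lower Bound for the Symmetric Problem

The notation of this section is independent of Section 5. Identify a set with its vector in $\{-1,1\}^V$. Then $\mathcal C$ is a group under coordinatewise multiplication. Let $G$ be the subgroup of index two whose members equal $1$ at a fixed element. For $x\in[-1,1]^V$, write $\hat x(c)=\frac1n\sum_ex_ec(e)$.

We choose a small absolute constant $\kappa$, then a small $\eta$, and finally a small balance parameter $\delta$. Constants in $O(\cdot)$ do not depend on these choices.

### 6.1 Description of the instances

**Cutoffs.** For $\eta\in(0,1)$ there are $\tau\in(0,\eta)$ and a smooth non-decreasing function $\chi$ with
$$\chi=0\text{ on }[0,\tau],\qquad\chi=1\text{ on }[\eta,\infty),\qquad|r\chi'(r)|,\ |r^2\chi''(r)|\le\eta.$$
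To obtain one, apply a fixed smooth step function to $\log(r/\eta)/\Lambda$ with $\Lambda$ large.

Suppose that a $C^2$ function $E$ has second derivatives $O(1)$ and vanishes, together with its gradient, on a linear subspace. Let $r$ be a fixed multiple of the distance to that subspace. Then $E=O(r^2)$ and $\nabla E=O(r)$, so
$$\nabla^2(\chi(r)E)=\chi(r)\nabla^2E+O(\eta).\tag{4}$$
Let $\chi_*$ and $\tau_*$ be the corresponding objects for the parameter $\eta\tau^2$.

**Building blocks.** All scalar variables below lie in $[-2,2]$. Put
$$\omega(y)=1-0.9y^2-0.1y^4,$$
$$D(m,a)=\omega(m)-\tfrac12\big(\omega(m+a)+\omega(m-a)\big)=a^2(0.9+0.6m^2+0.1a^2),$$
and $\tilde D(m,a)=\chi(|a|)D(m,a)$. Let $\gamma$ be the odd function with $\gamma(a)=27(a-2/3)_+^3$ for $a\ge0$. With $\theta=1/4000$, define
$$T\big((m,a),(m',b)\big)=\tilde D(m,a)\tilde D(m',b)+\theta\big(a\gamma(b)+b\gamma(a)-\gamma(a)\gamma(b)\big).$$

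For a function $\Phi(y,y')$ that is unchanged when its two scalar or vector arguments are swapped, let
$$\Phi^\circ(y,y')=\Phi\Big(\frac{y+y'}2,\frac{y+y'}2\Big),\qquad\Phi^\sharp=\Phi^\circ+\chi_*(\|y-y'\|)\,(\Phi-\Phi^\circ).$$
By symmetry, $\Phi-\Phi^\circ$ and its gradient vanish where $y=y'$, so (4) applies to it.

**The instance.** Let $1\in K\subseteq G$, let $z\in G\setminus K\!\cdot\!K$, and put $Q=K\setminus\{1\}$. The sets $\{z=1\}$ and $\{z=-1\}$ are the two *sides*. Define
$$a_c=\hat x(c)+\hat x(cz),\qquad b_c=\hat x(c)-\hat x(cz),\qquad m=a_1,\qquad m'=b_1.$$
The $a_c$ depend only on the first side, and the $b_c$ only on the second. Write $T_c=T((m,a_c),(m',b_c))$ and
$$f(x)=\Big(\frac{1-mm'}2\Big)^\sharp+\kappa\Big[(\omega(m)\omega(m'))^\sharp-\sum_{c\in Q}T_c^\sharp\Big]+\zeta\big(1-\hat x(1)^2\big),\tag{5}$$
where $\zeta$ is a sufficiently large absolute multiple of $\eta$.

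### 6.2 Theoretical analysis

**Lemma 7.** *Let $J\subseteq K$ have bounded size, and let $o(1)$ refer to $\delta\to0$ for that size bound.*

*(a) $|b_c|+|b_{c'}|\le1+3\delta$ for distinct $c,c'\in K$.*

*(b) $\sum_{c\in J}b_c^2\le1+o(1)$.*

*(c) If $u,v$ lie on one side and $c(u)\ne c(v)$ for all $c\in J$, then $\sum_{c\in J}b_c^2\le1-|m'|+o(1)$.*

*The same statements hold for $a_c$ and $m$. Statement (b) also holds for $\hat x(c)$ with $J\subseteq G$.*

*Proof.* Integrate with mass $2/n$ on each element of the second side, so that $b_c=\int xc$. The total mass is within $\delta$ of $1$, and $|\int c|\le2\delta$ for $c\in G\setminus\{1,z\}$.

Part (a) follows from $\int|c\pm c'|=\int(1\pm cc')$. For (b), the Gram matrix of $J$ is $I+o(1)$.

For (c), put $P=\sum_{c\in J}b_cc$ and $s=\sum_{c\in J}b_c^2$. A product of an odd number of members of $J$ differs at $u$ and $v$, so it is neither $1$ nor $z$. Both $P$ and $P|P|$ are linear combinations of such products with bounded coefficients. Their integrals are therefore $o(1)$. As $\int P^2=s+o(1)$, the negative part satisfies $\int P_-^2=s/2+o(1)$.

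Replacing $x$ by $-x$ if necessary, assume $m'\ge0$. Put $y=(1-x)/2\in[0,1]^V$. Then
$$s=\int xP\le\int2yP_-+o(1)\le\int y+\int P_-^2+o(1)=\frac{1-m'}2+\frac s2+o(1).$$
This proves (c). The other versions have the same proofs. ∎

Call $c\in Q$ *active* if $\max(|a_c|,|b_c|)>\tau$. By (b), for small $\delta$ at most $4/\tau^2$ words are active. Inactive words contribute nothing to (5) or to its second derivatives.

**Lemma 8.** *On $\{-1,1\}^V$, the function $f$ is symmetric, submodular, normalized and non-negative. Moreover, $f(z)\ge1$.*

*Proof.* For distinct elements $u,v$, let $\Delta=(n/2)^2\partial_u\partial_v$. Submodularity follows once we show $\Delta f\le0$ on $[-1,1]^V$.

Put $B=\omega(m)\omega(m')-\sum_{c\in Q}T_c$. The second derivatives of $\tilde D(m,a_c)\tilde D(m',b_c)$ are $O(a_c^2+b_c^2)$. By Lemma 7(a), the terms involving $\gamma$ contribute for at most two words. Lemma 7(b) therefore gives
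$$\sum_{c\in Q}\big(|\Delta T_c|+|\Delta T_c^\circ|\big)=O(1).\tag{6}$$

*Step 1: $\Delta B\le O(\eta)$ when $u,v$ lie on one side.* Assume that this is the first side. Direct differentiation gives
$$\Delta D(m,a_c)=\begin{cases}\omega''(m)&\text{if }c(u)\ne c(v),\\\omega''(m)-2\omega''(m+c(u)a_c)&\text{otherwise.}\end{cases}$$
The second expression is positive, since $-\omega''(y)=1.8+1.2y^2$ and $|m|\le1+\delta$. Let $J=\{c\in Q:c(u)\ne c(v),\ |b_c|>\tau\}$. By (4) and Lemma 7(b),
$$\Delta B\le\omega''(m)\Big[\omega(m')-\sum_{c\in J}D(m',b_c)\Big]+\theta\sum_{c\in Q}|\gamma''(a_c)|\,|b_c-\gamma(b_c)|+O(\eta).\tag{7}$$

Let $\beta=\max_{c\in Q}|b_c|$, or $0$ if $Q$ is empty. The following estimates hold up to $O(\eta)$. Lemma 7(c) and $\omega(m')\ge1-m'^2$ show that the bracket in (7) is at least
$$(1-|m'|)\big(0.1(1-\beta^2)+|m'|-0.6m'^2\big)\ge0.1\,\beta(1-\beta).$$
Here we used $\beta\le1-|m'|$, from Lemma 7(a).

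At most one word $c$ has $\gamma''(a_c)\ne0$. For it, either $|b_c|=\beta$ or $|b_c|\le\min(\beta,1-\beta)$. In both cases $|b_c|(1-|b_c|)\le\beta(1-\beta)$. On $[-1,1]$ we have $|\gamma''|\le54$ and $|b-\gamma(b)|\le12|b|(1-|b|)$. Hence
$$\Delta B\le(-0.18+648\,\theta)\,\beta(1-\beta)+O(\eta)\le O(\eta).$$

*Step 2: smoothing.* Let $\lambda=\chi_*(|m-m'|)$. The cutoff in each $T_c^\sharp$ is at least $\lambda$. By (4), (6) and the bound on the number of active words, applying $\Delta$ to the bracket in (5) gives $\Delta B+O(1-\lambda)+O(\eta)$.

If $u,v$ lie on one side, Step 1 now yields
$$\Delta f\le-\tfrac14(1-\lambda)+\kappa\,O(1-\lambda)+O(\eta)-\zeta/2.$$
If they lie on different sides, (6) yields
$$\Delta f\le-\tfrac12\lambda-\tfrac14(1-\lambda)+O(\kappa)+O(\eta)-\zeta/2.$$
Both bounds are non-positive by the choice of $\kappa$ and $\zeta$.

*Step 3: values.* Every term of (5) is even in $x$, so $f$ is symmetric. At $x=\pm1$ and $x=z$, no word is active. At $x=\pm1$ we also have $|m-m'|\le\tau_*$, which gives $f(\pm1)=0$. Symmetry and submodularity then imply $f\ge0$. Finally, $f(z)=1+\zeta-O(\delta)\ge1$. ∎

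**Theorem 3.** *There are absolute constants $\epsilon_0,\delta>0$ such that, on every sufficiently large $\delta$-balanced family $\mathcal C$, the deterministic query complexity of the symmetric problem is $\Theta(\sqrt{|\mathcal C|})$ for every factor in $[2,2+\epsilon_0]$.*

*Proof.* For the upper bound, write $\mathcal C$ as a sum of two subspaces of size $O(\sqrt{|\mathcal C|})$ and query all their members. The inequality $f(A\triangle B)\le f(A)+f(B)$ shows that one of them has value at least $\mathsf{opt}/2$.

For the lower bound, choose $\eta$ so that $\zeta\le\kappa\theta/2$. Write $\bar m=\hat x(1)$, and answer all queries by
$$f_0(x)=\Big(\frac12+\zeta\Big)(1-\bar m^2)+\kappa\Big[\omega(\bar m)^2-\sum_{c\in G\setminus\{1\}}T\big((\bar m,\hat x(c)),(\bar m,\hat x(c))\big)\Big].$$
At $x=\pm c$ with $c\in G\setminus\{1\}$, only one term of the sum is nonzero, and it is at least $1+\theta$. Also $f_0(\pm1)=0$. Thus $f_0\le(1-\kappa\theta)/2$ on all of $\mathcal C$.

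Consider any $r$ vectors, and put $\rho=\tau_*/3$. Let $K$ consist of $1$ and every $c\in G$ with $|\hat x(c)|>\rho$ for one of these vectors. By Lemma 7(b), $|K|\le1+2r/\rho^2$. If $r$ is at most a sufficiently small constant times $\sqrt{|\mathcal C|}$, we can choose $z\in G\setminus K\!\cdot\!K$.

For each of the $r$ vectors and each $c\in K$, we have $|a_c-b_c|=2|\hat x(cz)|\le2\rho$. So all cutoffs $\chi_*$ in (5) vanish there. Words outside $K$ contribute nothing to $f_0$, since $\rho<\tau$. Hence the legal instance $f$ of Lemma 8 agrees with $f_0$ on all $r$ vectors.

Apply this first to the queries of an algorithm that makes at most $r-1$ queries on legal instances. Its run on $f_0$ is then a run on a legal instance, so it ends with a feasible output. Apply it again with this output added. On the resulting instance, the algorithm obtains at most $(1-\kappa\theta)/2$ while $\mathsf{opt}\ge1$. Its factor exceeds $2+\epsilon_0$ for $\epsilon_0=\kappa\theta$. ∎

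## 7 Conclusions

Randomization can improve the factor achievable with polynomially many value queries. Under parity constraints, the improvement is polynomial for allocation with identical valuations and at least a constant for symmetric objectives.

Two questions remain open. Is the deterministic factor for the symmetric problem unbounded? Is there a constraint that gives a gap over the class of *all* monotone, or all non-negative, submodular objectives?
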